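# ORBIT EQUIVALENCE OF NEURAL COMPUTATION GRAPHS IN QUASIPOLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parameters of a neural network carry several symmetries at once. Units, heads, and experts can be permuted, ReLU units rescaled, normalized streams rotated, and latent spaces given new bases. Complete invariants are known for individual blocks, but they do not combine, and continuous invariants fail to separate orbits when weights vanish or ranks drop. We solve the combined equivalence problem in deterministic quasipolynomial time. The input is any computation graph with these vertex symmetries, any group of relabelings, and two exactly specified rational checkpoints of arbitrary support and rank. The algorithm decides whether the checkpoints lie in one orbit and describes all valid matchings of their components. The problem is at least as hard as graph isomorphism. The same bound follows for simultaneous similarity of unordered lists of rational matrices and for equivalence of rational subspace arrangements. The proof reduces arbitrary orbits to closed ones by using operator scaling to add reverse edges and lattice reduction to make them exact. It then reduces closed orbits to string isomorphism, using the classification of finite simple groups.

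## 1 INTRODUCTION

A trained network can be viewed as a graph with a vector space at each vertex and a matrix on each edge. Many checkpoints describe the same graph in different coordinates. Recognizing this is a basic step in comparing models, learning on weights, and moving an intervention from one checkpoint to another (Ainsworth et al., 2023; Lim et al., 2024).

Anonymous (2026) asks for representations that remove these coordinates and still distinguish different orbits. That paper treats permutations through graph isomorphism, rescaling through a projection of log weights, and a two-factor change of basis through a product, an image, and a kernel. It uses the operator products to match attention heads when the basis of the residual stream is held fixed.

Two obstacles separate these results from a treatment of whole networks. First, discrete and continuous symmetries interact. If the order of the heads is known, linear algebra recovers the residual basis. If the basis is known, operator products recover the order. When both are unknown, neither method can start. Second, noncompact symmetries have orbits that are not closed. Path products, traces, and all other continuous invariants confuse such an orbit with its limits.

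*Can orbit equivalence be decided efficiently when all of these symmetries act together, with no assumption on support or rank?*

**Contributions.** All results concern exact rational weights and the declared symmetry group.

1. We decide orbit equivalence, and compute all valid matchings, in deterministic quasipolynomial time (Theorem 3.1). A polynomial bound would put graph isomorphism in P.
2. We solve the problem for closed orbits by compressing exponentially many paths into a small spanning set that the symmetries permute (Section 4). For a class of architectures that includes transformers with GELU or gated MLPs and no rotary operators, this also gives a complete invariant of a single checkpoint.
3. We give a polynomial-time reduction from arbitrary orbits to closed ones (Section 5). Its main step reverses a family of matrices in a way that respects all of the family's symmetries, without knowing them.

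## 2 RELATED WORK

**Symmetries in weight space.** Permutation-equivariant models are universal for weights in general position, but can fail on degenerate weights (Dayan et al., 2026). Anonymous (2026) handles rank loss within one factorization and proves that continuous invariants cannot separate all orbits. We use that paper's model of local changes of basis, together with arbitrary relabelings of vertices.

**Matrix tuples in a fixed order.** Simultaneous similarity of ordered tuples is decidable in polynomial time (Chistov et al., 1997). Belitskii (2000) obtains normal forms by shrinking a stabilizer one block at a time, and Qiao & Sun (2024) give polynomial-time canonical forms over finite fields. Our outer loop follows the idea of a shrinking stabilizer, but it cannot use an ordering of the matrices. Allen-Zhu et al. (2018) use operator scaling to test whether two orbit closures meet. We use their algorithm as a subroutine for separating the orbits themselves.

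**Equivalence up to relabeling.** Babai (2016) solves graph and string isomorphism in quasipolynomial time. Linear equivalence of unordered vectors reduces to graph isomorphism through a Gram matrix (Bremner et al., 2014). Those authors extend the method to matrices that are fixed individually, and doubt that a similar description exists for matrices fixed only as a set. King et al. (2021) give polynomial-time tests for ordered tuples of subspaces and show that the unordered problem is as hard as graph isomorphism or harder. Kaibel & Schwartz (2003) prove analogous hardness for polytopes. We know of no earlier subexponential bound for unordered matrices or subspaces of unrestricted dimension. Over finite fields these problems contain code equivalence, which serves as a cryptographic assumption (Horlemann et al., 2026).

## 3 COMPUTATION GRAPHS AND ORBIT EQUIVALENCE

### 3.1 Architectures and matchings

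An *architecture* is a finite directed multigraph $Q=(V,E,s,t)$, with loops and cycles allowed. Each vertex has a space $H_v=\mathbb R^{d_v}$ and a group $G_v$ of one of four types.

| Type | $G_v$ | Examples |
|---|---|---|
| linear | $\mathrm{GL}(d_v)$ | latent space of a factorized map or attention head |
| orthogonal | $O(d_v)$ | RMSNorm stream; tanh unit when $d_v=1$ |
| positive | $\mathbb R_{>0}$, with $d_v=1$ | ReLU unit |
| rigid | $\{1\}$, with $d_v=1$ | input, output, bias source, GELU unit |

The architecture also specifies generators of a group $P$ of automorphisms of $Q$ that preserve types and dimensions. A *checkpoint* $\theta$ assigns a rational matrix $W_e:H_{s(e)}\to H_{t(e)}$ to each edge. A *matching* from $\theta$ to $\theta'$ is an element $\pi\in P$ for which some real $g_v\in G_v$ satisfy

$$W'_{\pi e}=g_{t(e)}W_e\,g_{s(e)}^{-1}\qquad(e\in E).\tag{1}$$

The checkpoints lie in one orbit exactly when a matching exists. In that case the matchings form a coset of a subgroup of $P$.

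In an RMSNorm transformer with its gains folded into adjacent maps, the residual stream is one orthogonal vertex. Each head contributes two linear vertices. The value and output maps enter and leave one of them. The query map and the transposed key map enter and leave the other. The group $P$ permutes heads, units, and experts within layers. A fixed rational loop restricts a change of basis to its centralizer, which models the rotary case.

### 3.2 The main theorem

Let $N$ be the input length, with dimensions written in unary. *Quasipolynomial* means $\exp((\log N)^{O(1)})$. All algorithms are deterministic, and time is counted in bit operations.

**Theorem 3.1** (Orbit equivalence). *Given an architecture and two rational checkpoints, one can decide in quasipolynomial time whether they lie in the same orbit. If they do, one can compute the coset of all matchings, as a representative and generators, within the same bound.*

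A matching transports any ablation of units or heads. Appendix B also expresses the maps $g_v$ in terms of a rational solution of a linear system.

The problem is at least as hard as graph isomorphism, even for ReLU networks with two hidden layers. Put the biadjacency matrix of a bipartite graph between the hidden layers, and set all input and output weights to one. These weights rule out rescaling, so the matchings are the graph isomorphisms that preserve the two sides.

**Corollary 3.2** (Unordered matrices and subspaces). *For rational inputs, the following are decidable in quasipolynomial time, under either $\mathrm{GL}_d(\mathbb R)$ or $O(d)$:*

(a) *simultaneous similarity of two unordered lists of $d\times d$ matrices;*

(b) *equivalence of two unordered lists of subspaces of $\mathbb R^d$, of arbitrary dimensions.*

*Proof.* For (a), use one vertex with exchangeable loops. For (b), give each subspace a linear vertex and an injective edge into the ambient space, and let $P$ exchange subspaces of equal dimension. □

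### 3.3 Reduction to families of matrices

Fix $P\le\mathfrak S_n$. A *family* is a tuple $x=(x_1,\dots,x_n)$ of rational $d\times d$ matrices. The group $\mathrm{GL}_d(\mathbb Q)\times P$ acts by

$$((g,\pi)\cdot x)_{\pi i}=gx_ig^{-1}.$$

For a list $S$ of families, let $\mathrm{Sym}(S)$ be the subgroup fixing each family, and let $P(S)$ be its image in $P$. Call $S$ *semisimple* if $\mathbb Q^d$ is a semisimple module for the unital algebra generated by its matrices. These are the lists with closed conjugation orbits.

**Proposition 3.3** (Removing the vertex types). *Theorem 3.1 reduces in polynomial time to computing $P(M)$ for one integer family $M$, followed by one set-stabilizer computation in a permutation group.*

*Proof sketch.* Transposed edges enforce orthogonality, and a set stabilizer enforces positivity. Appendix B gives the details.

## 4 CLOSED ORBITS

Traces of words determine a semisimple list up to similarity, but there are exponentially many words. They span a space of dimension at most $d^2$. Choosing a basis of words would lose the permutation action. The next lemma keeps a permutation action while reducing the size.

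**Lemma 4.1** (Small invariant spanning sets). *Let $G\le\mathrm{GL}_D(\mathbb Q)$ be a finite group whose elements all have bit length at most $b$. Given generators and a finite $G$-invariant spanning set, one can compute in quasipolynomial time a $G$-invariant spanning set of $\exp(O(\log^5(2D)))$ vectors, each of bit length $(bD)^{O(1)}$.*

*Proof sketch.* A sufficiently large finite linear group has a normal subgroup that splits the space, or a large alternating component. Either case gives a proper subspace with a small orbit. Repeating this halves the dimension each time (Appendix C.1).

**Theorem 4.2** (Closed orbits). *For a semisimple rational list $S$, one can compute generators of $P(S)$ in quasipolynomial time. Within the same bound, one can compute a string that is a complete invariant of the $\mathrm{GL}_d\times P$-orbit of $S$ among semisimple lists.*

*Proof sketch.* Increase the word length one step at a time. At each step, stabilize the new linear relations by string isomorphism, and then compress the spanning set with Lemma 4.1 (Appendix C.2).

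**Corollary 4.3** (A complete invariant of one checkpoint). *Suppose that the architecture has no positive vertex and no edge with both ends at linear vertices. Then a complete orbit invariant of a single rational checkpoint is computable in quasipolynomial time, at every rank.*

This covers the transformer of Section 3.1 with GELU or gated MLPs and no rotary operators. The invariant accounts for residual rotations, head and unit permutations, and all within-head changes of basis together.

## 5 ORBITS THAT ARE NOT CLOSED

A scalar edge between two linear vertices can be scaled toward zero. Adding a reverse edge of weight $1/w$ closes the orbit and preserves every symmetry. We need an analogue of $1/w$ for an unordered family of rectangular matrices.

### 5.1 Reversing a family

Let $x_1,\dots,x_n:X\to Y$ be integer matrices, not all zero, where $X=\mathbb Q^p$ and $Y=\mathbb Q^q$. A *symmetry* of $x$ is a triple $(g,g',\pi)\in\mathrm{GL}(X)\times\mathrm{GL}(Y)\times\mathfrak S_n$ with $g'x_i=x_{\pi i}g$ for all $i$.

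**Theorem 5.1** (Reversal). *A polynomial-time algorithm does one of the following.*

(a) *It returns a nonzero proper subspace of $X$ or $Y$ preserved by every symmetry.*

(b) *It specifies real matrices $y_i:Y_{\mathbb R}\to X_{\mathbb R}$ with $\sum_i\operatorname{tr}(y_ix_i)=1$ and $gy_i=y_{\pi i}g'$ for every symmetry. Their entries can be computed to $b$ bits in time polynomial in $b$ and the length of $x$.*

*Proof sketch.* Either a canonical subspace obstructs operator scaling, or balanced inner products exist. In the second case, the normalized adjoints do not depend on which balanced inner products are used (Appendix D.1).

The entries of $y$ may be irrational. However, the symmetries we need impose linear equations with bounded integer coefficients. Simultaneous Diophantine approximation preserves all such equations at once, including those we have not found. This use of rounding follows Frank & Tardos (1987).

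### 5.2 Detecting a false symmetry

Write $\mathbb Q^d=U_1\oplus\dots\oplus U_m$ and $F_a=U_1\oplus\dots\oplus U_a$. For a matrix $g$ preserving the flag $(F_a)$, let $\operatorname{gr}g$ be its block-diagonal part. A pair $(r,\pi)$ *lifts* if $r=\operatorname{gr}g$ for some flag-preserving $(g,\pi)\in\mathrm{Sym}(M)$.

**Proposition 5.2** (Obstruction to lifting). *Let $S$ be a semisimple list containing the projections onto the $U_a$ as constant families. Given $M$, $S$, and generators of $P(S)$, one can in polynomial time either certify that every element of $\mathrm{Sym}(S)$ lifts, or find a family that is fixed by all elements that lift but not by all of $\mathrm{Sym}(S)$.*

*Proof sketch.* The first block diagonal on which lifting fails defines a cocycle. Semisimplicity makes it the coboundary of the required family (Appendix D.2).

### 5.3 The reduction

**Theorem 5.3** (Reduction to closed orbits). *For every integer family $M$, generators of $P(M)$ can be computed in polynomial time with an oracle that computes $P(S)$ for semisimple rational lists $S$.*

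*Proof sketch.* Maintain a flag and a list in which every edge between pieces has a reverse edge. If the list has a symmetry that does not lift, add an obstruction and its reversal. Each pass refines the flag or shrinks the symmetry group. Rounding after each pass keeps bit lengths bounded (Appendices D.3 and D.4).

Proposition 3.3 and Theorems 4.2 and 5.3 together prove Theorem 3.1.

## 6 CONCLUSION

For exact rational weights, equivalence under permutations, rescalings, rotations, and changes of basis is decidable in quasipolynomial time at every support and rank. Degenerate weights rule out continuous complete invariants, but they do not force a search through all relabelings.

The algorithm is a complexity bound and is not intended for practical use. It does not handle noisy weights or functional equivalences outside the declared group. Two questions remain: whether the problem reduces to graph isomorphism in polynomial time, and whether Corollary 4.3 extends to every architecture.

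## A RESULTS USED FROM THE LITERATURE

**A1. Strings.** Given generators of a permutation group and a coloring of its domain, one can compute the stabilizer of the coloring in quasipolynomial time (Babai, 2016). One can also compute a group element that carries the coloring to a canonical member of its orbit (Babai, 2019). Theorem 3.1 uses only the first statement.

**A2. Rational matrix algebras.** In polynomial time, one can test ordered tuples for simultaneous similarity and find a conjugating matrix (Chistov et al., 1997). One can also find the simple components of a semisimple matrix algebra (Friedl & Rónyai, 1985). The radical of a rational matrix algebra is the kernel of its trace form, and the socle of a module is the subspace annihilated by the radical.

**A3. Lattices.** LLL-reduced bases are computable in polynomial time. Given $w\in\mathbb Q^r$ and an integer $K\ge2$, so are an integer $1\le q\le2^{r^2}K^r$ and a vector $v\in\mathbb Z^r$ with $\|qw-v\|_\infty\le1/K$ (Lenstra et al., 1982).

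**A4. Shrunk subspaces.** For square integer matrices $z_\alpha$, consider the deficiency $\dim U-\dim\sum_\alpha z_\alpha U$. It has a unique smallest maximizer, which is rational and computable in polynomial time (Franks et al., 2023). If the maximum is zero, one can find in polynomial time square integer matrices $T_\alpha$ such that $\sum_\alpha z_\alpha\otimes T_\alpha$ is invertible (Ivanyos et al., 2018).

**A5. Operator scaling.** If that maximum is zero, put $\Phi(J)=\sum_\alpha z_\alpha Jz_\alpha^{\mathsf T}$. One can find a positive definite Hermitian $J$ that minimizes $\det\Phi(J)/\det J$ to within a factor $e^\varepsilon$. The time is polynomial in the input length and $\log(1/\varepsilon)$ (Allen-Zhu et al., 2018).

**A6. Permutation groups.** The following are computable in polynomial time: the Fitting subgroup, centralizers of normal subgroups, centers of quotients, the quasisimple components, and the natural action of an alternating composition factor (Kantor, 1985; Kantor & Luks, 1990).

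**A7. Quasisimple groups.** Let a finite quasisimple group have a faithful complex representation of degree $k$. Either its order is $\exp(O(\log^2k))$, or it is an alternating group of degree $9\le m\le k+1$ or a double cover of one. This follows from the classification of finite simple groups, the bounds of Landazuri & Seitz (1974), and the classical minimal degrees for alternating groups.

## B PROOFS FOR SECTION 3

*Proof of Proposition 3.3.* Take the disjoint union of the two checkpoints, with relabeling group $P\wr\mathfrak S_2$. A matching from $\theta$ to $\theta'$ exists exactly when some self-matching of the union exchanges the copies. The self-matchings that do not exchange them restrict to the self-matchings of $\theta$. It therefore suffices to compute the self-matchings of one checkpoint.

**Orthogonality.** Put $v^*=v$ if $v$ is orthogonal or rigid. Otherwise let $v^*$ be a new vertex of the same dimension. For every edge $e$, add an edge $t(e)^*\to s(e)^*$ with weight $W_e^{\mathsf T}$. Fix $\pi$ and write $W'_e=W_{\pi e}$. We claim that $\pi$ is a matching exactly when there are invertible matrices $\varphi_u$ satisfying

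$$\varphi_{t(e)}W_e=W'_e\varphi_{s(e)},\qquad \varphi_{s(e)^*}W_e^{\mathsf T}=W_e'^{\mathsf T}\varphi_{t(e)^*},\tag{2}$$

with $\varphi_v>0$ on the set $V_+$ of original positive and rigid vertices.

Given (1), take $\varphi_v=g_v$ and $\varphi_{v^*}=g_v^{-\mathsf T}$. Conversely, (2) shows that $k_v=\varphi_{v^*}^{\mathsf T}\varphi_v$ satisfies $k_{t(e)}W_e=W_ek_{s(e)}$. Choose a real polynomial $f$ that equals $\lambda^{-1/2}$ at each positive eigenvalue $\lambda$ of the $k_v$, and equals $1$ at their other eigenvalues. The matrices

$$g_v=\varphi_vf(k_v)$$

are invertible and satisfy (1). They are positive on $V_+$. When $v^*=v$, the matrix $g_v=\varphi_v(\varphi_v^{\mathsf T}\varphi_v)^{-1/2}$ is orthogonal. This proves the claim.

The equations (2) are linear over $\mathbb Q$ and the other conditions are open, so $\varphi$ may be taken rational. On the direct sum of all vertex spaces, let $M$ consist of the vertex projections and the edge maps extended by zero, multiplied by a common denominator. Then $\mathrm{Sym}(M)$ consists of the invertible rational solutions of (2).

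**Positivity.** Restricting the commutant of $M$ to $V_+$ gives a unital subalgebra of $\mathbb Q^{V_+}$. Such a subalgebra consists of all functions constant on the classes of an equivalence relation $\sim$, which linear algebra finds. Every sign pattern constant on classes comes from an invertible element of the commutant: lift the pattern and add a suitable small multiple of the identity.

Thus, for $(\varphi,\pi)\in\mathrm{Sym}(M)$, the signs $\sigma_v=\operatorname{sgn}\varphi_v$ are determined by $\pi$ up to an arbitrary sign on each class. The group $P(M)$ preserves $\sim$ and acts on triples with $u\sim v$ and $\eta=\pm1$ by

$$(u,v,\eta)\longmapsto(\pi u,\pi v,\eta\,\sigma_u\sigma_v).$$

A2 computes this action on generators. An element $\pi$ admits a solution that is positive on $V_+$ exactly when it preserves the set of triples with $\eta=1$. □

## C PROOFS FOR SECTION 4

### C.1 Small invariant spanning sets

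Put $K=\exp(C\log^4(2D))$ for a sufficiently large absolute constant $C$. The next proof is an algorithmic form of the standard analysis of primitive linear groups; compare Collins (2008).

**Lemma C.1.** *Let $G$ be a finite group of order greater than $K$ acting faithfully on a rational space $U$ of dimension at most $D$. Given generators and a finite invariant spanning set, one can find in polynomial time a nonzero proper subspace whose orbit has size at most $K$.*

*Proof.* The spanning set gives a faithful permutation representation, so A6 applies. Suppose a normal subgroup has several rational isotypic components. These are permuted by $G$, there are at most $D$ of them, and A2 finds them. We return one.

We may therefore assume that each normal subgroup constructed below is isotypic. Its complex irreducible constituents are then Galois conjugate, so they have the same kernel and are all faithful. In particular, an abelian such subgroup $A$ is cyclic and the Euler totient of $|A|$ is at most $D$. Hence $|A|\le2D^2$.

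**The Fitting subgroup.** Let $F$ be the Fitting subgroup, and start with $A=Z(F)$. Put $C_0=C_F(A)$ and define $B$ by $B/A=Z(C_0/A)$. These groups are normal in $G$, and $A\le Z(B)$. Replace $A$ by $Z(B)$ and repeat until $A=Z(B)$.

The normal subgroup $C_{C_0}(B)/A$ of the nilpotent group $C_0/A$ meets the center trivially, so it is trivial. Commutation therefore embeds $C_0/A$ in $\mathrm{Hom}(B/A,A)$. Since $A$ is cyclic, $|C_0:A|\le|B:A|$.

Consider a complex eigenspace of $A$. The group $B$ preserves it, and $A$ acts on it by a faithful character. Each $b\in B\setminus A$ is conjugate in $B$ to $ab$ for some $1\ne a\in A$, so $b$ has trace zero there. Representatives of the cosets of $A$ are thus linearly independent, giving $|B:A|\le D^2$. Finally, $F/C_0$ embeds in $\mathrm{Aut}(A)$. Hence $|F|\le|A|^2D^2\le4D^6$.

**The components.** Let $E$ be the product of the quasisimple components $E_1,\dots,E_t$. A complex irreducible constituent of $E$ is a tensor product of faithful representations of the $E_j$. Their degrees satisfy $k_j\ge2$ and $\prod_jk_j\le D$, so $t\le\log_2D$.

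Suppose no component is of the alternating kind in A7. Then $F^*=FE$ has order $\exp(O(\log^2(2D)))$. Since $F^*$ contains its centralizer,

$$|G|\le|F^*|\,|\mathrm{Aut}(F^*)|\le|F^*|^{1+\log_2|F^*|}\le K,$$

a contradiction.

Some component is therefore an alternating group of degree $9\le m\le D+1$, or its double cover. Two disjoint 3-cycles lift to generators of a subgroup $\mathbb Z_3^2$. Every irreducible complex character of this subgroup has a nontrivial kernel. So one of its eight nonidentity elements, say $a$, has a nonzero fixed space. This space is rational and proper.

Automorphisms of the alternating group preserve cycle type, and lifts of order three are unique. Thus $a$ has at most $tm^6\le K$ conjugates in $G$. Return its fixed space. □

*Proof of Lemma 4.1.* Let $\Omega$ be the given spanning set. The matrix $(\sum_{\omega\in\Omega}\omega\omega^{\mathsf T})^{-1}$ defines a rational invariant inner product. Let $W$ be the span of the orbits selected so far, and suppose $W\ne\mathbb Q^D$.

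Start with $U=W^\perp$ and $H=G$. While the image of $H$ in $\mathrm{GL}(U)$ has order greater than $K$, apply Lemma C.1, using the orthogonal projection of $\Omega$ onto $U$ as the spanning set. Replace $U$ by the smaller of the resulting subspace and its orthogonal complement in $U$. Replace $H$ by its stabilizer, computed from the orbit by Schreier's method.

There are at most $\log_2D$ rounds. The new subspaces come from linear algebra and polynomial factorization in dimension $D^{O(1)}$. Each round therefore multiplies bit lengths by at most $D^{O(1)}$, and the total cost is quasipolynomial.

At the end, the subgroup $H_0$ of $H$ fixing $U$ pointwise has index at most $K^{1+\log_2D}$ in $G$. Its fixed space in $\mathbb Q^D$ is cut out by at most $D$ rows of matrices $h-I$, so it has a basis of bit length $(bD)^{O(1)}$. This fixed space contains $U$, so some basis vector lies outside $W$. Add that vector's orbit. At most $D$ orbits are needed. □

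### C.2 Semisimple lists

*Proof of Theorem 4.2.* Index all matrices of $S$ by one set $J$, on which $P$ acts. Let $A_\ell$ be the span of their words of length at most $\ell$. Let $I_\ell$ be the space of noncommutative polynomials of degree at most $\ell$ that vanish at $S$, and let $P_\ell$ be its stabilizer in $P$. Then

$$P=P_0\ge P_1\ge\dots\ge P(S).$$

The group $P_\ell$ acts on $A_\ell$ by relabeling words. Use the first basis of words in length-lexicographic order, which is computed by extending basis words one letter at a time. For $\ell\le d^2+1$, every matrix of this action has polynomial bit length.

Suppose we have $P_\ell$ and a small invariant spanning set $\Omega_\ell$ of $A_\ell$, starting from $\Omega_0=\{I\}$. Consider the surjection

$$\mu:\mathbb Q\oplus(\mathbb Q^J\otimes A_\ell)\to A_{\ell+1},\qquad 1\mapsto I,\quad e_j\otimes a\mapsto S_ja.$$

The space $I_{\ell+1}$ is the preimage of $\ker\mu$ under the natural $P_\ell$-equivariant map from polynomials. So $P_{\ell+1}$ is the stabilizer of $\ker\mu$ in $P_\ell$.

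The domain of $\mu$ has the invariant spanning set $\Omega'=\{1\}\cup\{e_j\otimes\omega\}$, and hence a rational invariant inner product. Let $\Pi$ be the orthogonal projector onto $\ker\mu$, and color $(\omega,\omega')\in\Omega'\times\Omega'$ by $\langle\omega,\Pi\omega'\rangle$. The stabilizer of this coloring is $P_{\ell+1}$. We compute it by A1, acting on $J\sqcup(\Omega'\times\Omega')$.

Apply Lemma 4.1 to $\mu(\Omega')$ to obtain $\Omega_{\ell+1}$. Its size and bit-length bounds do not depend on $\Omega_\ell$, so they do not accumulate.

Since $A_{d^2}$ is the whole generated algebra, $I_{d^2+1}$ generates all relations. Thus $P_{d^2+1}$ acts by algebra automorphisms. In characteristic zero, a semisimple module is determined by its trace. So $P(S)$ is the stabilizer of one last coloring, $\omega\mapsto\operatorname{tr}\omega$.

For the complete invariant, relabel $S$ at every step by the element of $P_\ell$ that makes the coloring canonical. Represent each group by its lexicographically first strong generating set. By induction, the relabeled $I_\ell$, the word basis, $P_\ell$, and the ordered set $\Omega_\ell$ depend only on the orbit of $S$. Indeed, two equivalent lists with the same $I_\ell$ differ by similarity and an element of $P_\ell$, so their next colorings lie in one orbit.

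Output the final word basis, the matrices of left multiplication by the $S_j$, and the traces of the basis words. These data depend only on the orbit and determine the trace of every word. □

*Proof of Corollary 4.3.* At a linear vertex, concatenate the incoming maps into $B$ and stack the outgoing maps into $A$. The triple $(AB,\operatorname{im}A,\ker B)$ determines $(A,B)$ up to a change of basis at that vertex (Anonymous, 2026, Theorem 5.1).

Replace the vertex by edges carrying the blocks of $AB$ and of the orthogonal projectors onto the two subspaces. All neighboring changes of basis are orthogonal, so these edges transform as in (1). The group $P$ permutes them.

Next, join every ordered pair of rigid vertices by an edge of weight one, and make those vertices orthogonal. They must now share one sign. A global sign acts trivially, so the orbits are unchanged.

Every vertex is now orthogonal. By the orthogonality argument of Appendix B, orbits correspond to similarity classes, up to $P$, of the family of vertex projections, edge maps, and transposed edge maps. This family is closed under transposition and is therefore semisimple. Apply Theorem 4.2. □

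## D PROOFS FOR SECTION 5

### D.1 Reversal

*Proof of Theorem 5.1.* In this proof, *bounded* means at most $2^{\mathrm{poly}}$ in the length of $x$.

**Step 1: a square family.** Put $\tilde X=X\otimes\mathbb Q^q$ and $\tilde Y=Y\otimes\mathbb Q^p$, both of dimension $D=pq$. For $\alpha=(i,r,s)$, let $z_\alpha=x_i\otimes E_{rs}$, where $E_{rs}$ ranges over the $p\times q$ matrix units.

The span of the $z_\alpha$ is preserved by all symmetries of $x$ and by all changes of basis in the added tensor factors. A subspace of $\tilde X$ or $\tilde Y$ determined by this span is therefore an invariant subspace of $X$ or $Y$ tensored with the whole added factor.

Suppose the maximum deficiency in A4 is positive, and let $U$ be its smallest maximizer. Either $U$ is nonzero and proper, or $U=\tilde X$ and $\sum_\alpha z_\alpha U$ is nonzero and proper. This gives outcome (a).

**Step 2: an algebra.** Otherwise A4 gives an invertible integer matrix $Z=\sum_\alpha z_\alpha\otimes T_\alpha$. Let $\mathcal A\subseteq\mathrm{End}(\tilde X\oplus\tilde Y)$ be generated by the two projections, the $z_\alpha$, and the blocks $\tilde Y\to\tilde X$ of $Z^{-1}$.

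If $z_\alpha U\subseteq U'$ for all $\alpha$, invertibility of $Z$ gives $\dim U\le\dim U'$. Equality holds exactly when the blocks of $Z^{-1}$ map $U'$ into $U$. The $\mathcal A$-submodules are therefore the pairs $(U,U')$ with $z_\alpha U\subseteq U'$ and equal dimensions. This description depends only on the span of the $z_\alpha$. If the socle is proper, its first component gives outcome (a).

We may now assume that $\mathcal A$ is semisimple. Choose a basis $(a_j)$ of words of polynomial length, and let $(a^j)$ be the dual basis for the trace form. Both bases, and the coefficients relating them, have polynomial bit length.

**Step 3: balanced metrics.** Work over $\mathbb C$. A *metric* $h$ is a pair of Hermitian inner products on $\tilde X$ and $\tilde Y$, scaled to have equal Gram determinants in the standard bases. Write $z^{*h}$ for the adjoint, and put

$$f(h)=\sum_\alpha\operatorname{tr}(z_\alpha^{*h}z_\alpha),\qquad \nu_\alpha(h)=z_\alpha^{*h}/f(h).$$

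The matrices $\nu_\alpha(h)$ are unaffected by scaling either inner product. Call $h$ *balanced* if $\sum z_\alpha^{*h}z_\alpha$ and $\sum z_\alpha z_\alpha^{*h}$ are scalar. The two scalars are then equal.

In each simple summand of the complexified module, every proper nonzero pair with $z_\alpha U\subseteq U'$ has $\dim U<\dim U'$. A direct sum of representations with this stability property admits a balanced metric (King, 1994). Fix one, $h^0$, and use its orthonormal bases, adjoint $*$, and Frobenius norm.

The commutant $\mathcal C$ of $\mathcal A_{\mathbb C}$ consists of the pairs $c=(c_1,c_2)$ with $c_2z_\alpha=z_\alpha c_1$. For any block-diagonal $c$, expanding the squares and using balance gives

$$\sum_\alpha\|[c^*,z_\alpha]\|^2=\sum_\alpha\|[c,z_\alpha]\|^2.$$

So $\mathcal C$ is closed under $*$. By the double commutant theorem, so is $\mathcal A_{\mathbb C}$. Consequently

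$$\nu_\alpha(h^0)=\sum_j\operatorname{tr}\big(a^j\nu_\alpha(h^0)\big)\,a_j.\tag{3}$$

By the decomposition theorem of Mostow (1955), any metric can be written as $h=ce^{\Xi}c$. Here $c\in\mathcal C$ is positive definite, and $\Xi=(\Xi_1,\Xi_2)$ is Hermitian and orthogonal to $\mathcal C$. Since $c$ intertwines the invertible matrix $Z$, we have $\det c_1=\det c_2$. Hence $\operatorname{tr}\Xi_1=\operatorname{tr}\Xi_2$. For $a\in\mathcal A_{\mathbb C}$,

$$\operatorname{tr}(a\,z_\alpha^{*h})=\operatorname{tr}(a\,e^{-\Xi}z_\alpha^*e^{\Xi}).\tag{4}$$

Take eigenbases of $\Xi_2$ and $\Xi_1$, with eigenvalues $\lambda_j$ and $\mu_k$. Then

$$\phi(t):=f(e^{t\Xi})=\sum_{\alpha,j,k}|(z_\alpha)_{jk}|^2e^{t(\lambda_j-\mu_k)}.$$

This function is convex, and balance gives $\phi'(0)=0$. By (4), $\phi(1)=f(h)$. So every balanced metric minimizes $f$.

**Step 4: an error bound.** Comparison with the standard metric shows that $f(h^0)$ is bounded, and hence so is $\|Z\|$. Because the Gram determinants are equal, $|\det Z|\ge1$ also holds in the orthonormal bases. Therefore $\|Z^{-1}\|$ and $1/f(h^0)$ are bounded. The norms of all $a_j$ and $a^j$ are then bounded too.

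Put $\delta^2=\sum_\alpha\|[\Xi,z_\alpha]\|^2$. The identity $[\Xi,Z^{-1}]=-Z^{-1}[\Xi,Z]Z^{-1}$ and the Leibniz rule give $\|[\Xi,a_j]\|\le2^{\mathrm{poly}}\delta$. Expanding a unitary $u\in\mathcal A_{\mathbb C}$ as $\sum_j\operatorname{tr}(a^ju)a_j$ then gives

$$\|u\Xi u^*-\Xi\|\le2^{\mathrm{poly}}\delta.$$

The Haar average of $u\Xi u^*$ is the orthogonal projection of $\Xi$ onto $\mathcal C$, which is zero. Hence $\|\Xi\|\le2^{\mathrm{poly}}\delta$.

Now $\phi''(t)\ge e^{-2}\delta^2$ whenever $0\le t\|\Xi\|\le1$, and $\phi$ is nondecreasing for $t\ge0$. It follows that

$$f(h)-f(h^0)\ge2^{-\mathrm{poly}}\min\{1,\|\Xi\|^2\}.$$

Together with (4), this gives, for all $\varepsilon$ below some threshold $2^{-\mathrm{poly}}$,

$$f(h)\le e^\varepsilon f(h^0)\ \Longrightarrow\ \big|\operatorname{tr}\big(a^j(\nu_\alpha(h)-\nu_\alpha(h^0))\big)\big|\le2^{\mathrm{poly}}\sqrt\varepsilon.\tag{5}$$

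**Step 5: the reverse family.** Equations (3) and (5), with $\varepsilon=0$, show that all balanced metrics give the same matrices $\nu_\alpha$. A symmetry carries balanced metrics to balanced metrics, up to scaling. Therefore

$$(g\otimes I)\,\nu_{(i,r,s)}=\nu_{(\pi i,r,s)}\,(g'\otimes I).$$

Define real matrices $y_i$ by requiring, for all real $\xi:X\to Y$,

$$\operatorname{tr}(y_i\xi)=\operatorname{Re}\sum_{r,s}\operatorname{tr}\big(\nu_{(i,r,s)}(\xi\otimes E_{rs})\big).$$

They satisfy both identities in (b).

To compute them, take $J$ from A5 and let $h$ be $(J^{-1},\Phi(J)^{-1})$, rescaled to equal determinants. Then $f(h)=D(\det\Phi(J)/\det J)^{1/D}$. The arithmetic–geometric mean inequality gives

$$f(h^0)\ge D\inf_{J'}\big(\det\Phi(J')/\det J'\big)^{1/D},$$

so $f(h)\le e^\varepsilon f(h^0)$. The matrix $\nu_\alpha(h)=Jz_\alpha^{\mathsf T}\Phi(J)^{-1}/D$ is explicit. Substituting its traces into (3) and applying (5) yields $b$ correct bits with $\log(1/\varepsilon)=2b+\mathrm{poly}$. □

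### D.2 The obstruction

*Proof of Proposition 5.2.* Let $R=\mathrm{Sym}(S)$, and let $L$ be the commutant of $S$. The algebra $L$ is semisimple, $R/L^\times\cong P(S)$, and all matrices in $R$ are block diagonal. By A2, compute a set $\Sigma\subset R$ consisting of units that span $L$ and one preimage of each generator of $P(S)$.

Let $\mathfrak g_k$ be the space of matrices sending each $U_a$ into $U_{a-k}$, and put $\mathfrak g_{\ge k}=\bigoplus_{j\ge k}\mathfrak g_j$. A *lift to level $k$* of $(r,\pi)\in R$ is a matrix $g\in r+\mathfrak g_{\ge1}$ with

$$gM_i-M_{\pi i}g\in\mathfrak g_{\ge k}\qquad(1\le i\le n).\tag{6}$$

The elements having such a lift form a subgroup $R_k$. We have $R_{-m}=R$, and $R_m$ consists of the elements that lift.

Condition (6) is linear in $g$. For $\pi=1$, the elements of $L$ for which it is solvable form a subspace. Hence $R_k=R$ exactly when $\Sigma\subseteq R_k$, which we can test. If $R_m=R$, we are done. Otherwise choose $k$ with $R_k=R\ne R_{k+1}$.

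For a lift $\hat\gamma=(g,\pi)$ to level $k$, let $c(\hat\gamma)\in\mathfrak g_k^n$ be the degree-$k$ part of $\hat\gamma\cdot M-M$. Then

$$c(\hat\gamma\hat\gamma')=c(\hat\gamma)+\gamma\cdot c(\hat\gamma').$$

The values of $c$ on lifts of the identity form the subspace

$$T=\{[u,M]_k:\ u\in\mathfrak g_{\ge1},\ [u,M]\in\mathfrak g_{\ge k}^n\}.$$

These lifts form a normal subgroup of the group of all lifts, so $T$ is $R$-stable. Thus $c$ descends to a cocycle $\bar c:R\to\mathfrak g_k^n/T$, which vanishes exactly on $R_{k+1}$.

By linearity, each $a\in L$ has some $\hat a\in a+\mathfrak g_{\ge1}$ with $[\hat a,M]\in\mathfrak g_{\ge k}^n$. For $u$ as in the definition of $T$,

$$[\hat au,M]_k=a[u,M]_k,\qquad [u\hat a,M]_k=[u,M]_k\,a.$$

So $T$ is an $L$-subbimodule, and $\partial a=[\hat a,M]_k+T$ is a well-defined derivation of $L$. Derivations of a semisimple rational algebra into a bimodule are inner, so $\partial a=aw_0-w_0a$ for some $w_0$. For a unit $a$, this says

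$$\bar c(a)=(\partial a)a^{-1}=aw_0a^{-1}-w_0.$$

Subtracting the coboundary of $w_0$ leaves a cocycle that vanishes on $L^\times$ and is therefore constant on its cosets. Averaging over the finite group $R/L^\times$ shows that it too is a coboundary. Hence some $w$ satisfies

$$\bar c(\gamma)=\gamma\cdot w-w\qquad(\gamma\in R).\tag{7}$$

It suffices to solve the linear equations (7) for $\gamma\in\Sigma$. They extend to $L^\times$ by linearity of $\partial$, and then to $R$ by the cocycle identity.

Semisimplicity also gives an $L$-bimodule projection of $\mathfrak g_k^n$ onto $T$. Averaging its conjugates over $R/L^\times$ gives one that commutes with $R$. Such a projection can be found by solving linear equations on $\Sigma$.

Let $x$ be the representative of $w$ in the kernel of this projection. By (7), the stabilizer of $x$ in $R$ is $R_{k+1}$. This is a proper subgroup containing $R_m$. □

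### D.3 Control of bit lengths

**Lemma D.1** (Rounding, after Frank & Tardos, 1987). *Fix an integer $K\ge2$. Say that $v\in\mathbb Z^r$ respects $w\in\mathbb R^r$ if $b\cdot w=0$ implies $b\cdot v=0$ for every integer vector $b$ with $\|b\|_1<K$. Put $K'=2^{r^2}(2K)^r$.*

(a) *For rational $w$, one can find in polynomial time at most $r$ integer vectors that respect $w$, have entries bounded by $K'$, and span a space containing $w$.*

(b) *For nonzero real $w$, one nonzero such vector can be found in polynomial time from a rational $\hat w$ with $\|\hat w-w\|_\infty\le\|\hat w\|_\infty/(2KK')$.*

*Proof.* For (b), scale so that $\|\hat w\|_\infty=1$ and apply A3 with $2K$. Then $\|qw-v\|_\infty\le1/K$ and $\|v\|_\infty=q$. If $b\cdot w=0$ and $\|b\|_1<K$, the integer $b\cdot v$ has absolute value less than one, so it is zero.

For (a), do the same with $\hat w=w$. Coordinates equal to $0$ or $\pm1$ are matched exactly, so $w-v/q$ has smaller support than $w$. It also satisfies all the relations in question. Repeat on this remainder. □

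For each $\pi\in P(M)$, the equations $gM_i=M_{\pi i}g$ have an integer solution basis of polynomial bit length. The determinant is a nonzero polynomial of degree $d$ on their span. Some combination with coefficients in $\{0,\dots,d\}$ is therefore invertible. Hence there is a computable bound $B=2^{\mathrm{poly}(N)}$ such that the set of *witnesses*

$$\mathcal W=\{(g,\pi)\in\mathrm{Sym}(M):\ g\text{ integral},\ \|g\|_{\mathrm{op}}\le B\}$$

projects onto $P(M)$. The algorithm uses $B$ but never computes $\mathcal W$.

For a rational subspace $F$, let $\operatorname{vol}F$ be the covolume of $F\cap\mathbb Z^d$. The entries of its reduced echelon basis are ratios of integer Plücker coordinates of size at most $\operatorname{vol}F$.

Suppose all witnesses preserve a flag $0=F_0\subset\dots\subset F_m=\mathbb Q^d$. Give $U_a=F_a/F_{a-1}$ the quotient Euclidean norm and the lattice induced by $F_a\cap\mathbb Z^d$. This lattice has covolume $\operatorname{vol}F_a/\operatorname{vol}F_{a-1}$. Each witness maps it into itself, with operator norm at most $B$.

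Take an LLL-reduced basis $b_1,\dots,b_r$, with Gram–Schmidt lengths $\beta_1,\dots,\beta_r$. A *gap* is an index $j$ with $\beta_{j+1}>4^dB\beta_j$.

**Lemma D.2** (Flags). *The polynomials below do not depend on the flag.*

(a) *At a gap, $\operatorname{span}(b_1,\dots,b_j)$ is preserved by every witness.*

(b) *If there is no gap, every witness acts in this basis by an integer matrix with entries at most $B_1=2^{\mathrm{poly}(N)}$.*

(c) *Refine the flag at a gap, or by a subspace of a gap-free piece whose basis has coordinates of length $\mathrm{poly}(N)$. Then $\max_a\log\operatorname{vol}F_a$ increases by at most $\mathrm{poly}(N)$.*

*Proof.* Reducedness gives $\beta_i\le\|b_i\|\le2^d\beta_j$ for $i\le j$. A lattice vector outside $\operatorname{span}(b_1,\dots,b_j)$ has length at least $\min_{k>j}\beta_k\ge2^{-d}\beta_{j+1}$. At a gap this exceeds $B\|b_i\|$ for every $i\le j$, which proves (a).

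Without gaps, all $\beta_j$ lie within a factor $(4^dB)^d$ of one another. Cramer's rule and Hadamard's inequality then give (b).

In either case of (c), the new subspace of $U_a$ is spanned by $j$ independent lattice vectors. The product of their lengths is at most $2^{\mathrm{poly}(N)}(\beta_1\cdots\beta_r)^{j/r}$. The new member $F$ of the flag thus satisfies

$$\operatorname{vol}F\le2^{\mathrm{poly}(N)}(\operatorname{vol}F_{a-1})^{1-j/r}(\operatorname{vol}F_a)^{j/r}.\qquad\square$$

### D.4 The algorithm

*Proof of Theorem 5.3.* We maintain a flag preserved by all witnesses, starting with $0\subset\mathbb Q^d$.

A *phase* begins by refining at gaps until none remain. We lift the reduced bases of the pieces to a basis of $\mathbb Q^d$, which identifies it with $\bigoplus_aU_a$. We then reset $S$ to the list of projections onto the pieces. During the phase we maintain three properties.

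1. Every family in $S$ is fixed by $(\operatorname{gr}g,\pi)$ for every witness $(g,\pi)$.
2. Every family is integral and supported on one block, and its bit length is at most a fixed polynomial in $N$.
3. If $S$ contains a nonzero family $U_a\to U_b$, it also contains a nonzero family $U_b\to U_a$.

By Lemma D.2(b), property 1 consists of integer linear equations whose coefficient vectors have $\ell_1$-norm less than $K=2dB_1+1$. Rounding with this $K$ therefore preserves it. Repeat the following pass.

**Test semisimplicity.** Compute the socle of $\bigoplus_aU_a$ under $S$. It is the direct sum of its intersections with the pieces, and property 1 makes these intersections invariant under all witnesses. If one of them is nonzero and proper, refine the flag and start a new phase.

Otherwise the socle is a sum of pieces. By property 3, the sum of the other pieces is also a submodule. It meets the socle trivially, so it is zero. Thus $S$ is semisimple.

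**Test lifting.** Obtain $P(S)$ from the oracle and apply Proposition 5.2. Property 1 gives $P(M)\subseteq P(S)$. If every element lifts, the reverse inclusion also holds, and we return $P(S)$.

**Round the obstruction.** Otherwise we have a family fixed by all graded witnesses but not by $\mathrm{Sym}(S)$. These act block by block, so some block of the family has the same two properties. Apply Lemma D.1(a) to that block. The resulting families are all fixed by the graded witnesses, and their span contains the block. At least one of them, say $x:U_a\to U_b$, is therefore not fixed by $\mathrm{Sym}(S)$. Testing against the set $\Sigma$ of Appendix D.2 finds it.

**Reverse it.** Apply Theorem 5.1 to $x$. Every witness induces a symmetry of $x$. In outcome (a), refine the flag and start a new phase. In outcome (b), the identity $\sum_i\operatorname{tr}(y_ix_i)=1$ gives $\|y\|_\infty\ge2^{-\mathrm{poly}(N)}$, so polynomial precision suffices for Lemma D.1(b). Append $x$ and the rounded, nonzero reverse family to $S$. Properties 1–3 continue to hold.

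**Running time.** Each completed pass strictly shrinks $\mathrm{Sym}(S)$. It therefore lowers the dimension of the commutant or replaces $P(S)$ by a proper subgroup. So a phase has at most $d^2+\log_2 n!+1$ passes. The flag is refined fewer than $d$ times.

By property 2, the list $S$ has length bounded by a fixed polynomial in $N$. So does every subspace produced by a pass, in the coordinates of the reduced bases. Lemma D.2(c) then bounds $\log\operatorname{vol}F_a$ by $d\cdot\mathrm{poly}(N)$ throughout. The adapted bases, the expression of $M$ in them, and all oracle queries consequently have polynomial length. Every step outside the oracle takes polynomial time. □
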